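# Optimal 1-Bit Coding for Cauchy Random Projections with Unknown Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold bit of each Cauchy random projection estimates the scale $\Lambda$ with variance coefficient $\pi^2/4$, but only if the threshold is placed at the unknown $\Lambda$. We determine the best coefficient when $\Lambda$ is only known to lie in a wide range $[1,R]$, over **all** non-adaptive 1-bit codes of $n$ independent samples. The quantizers may be arbitrary measurable sets, may be random, and may differ between samples.

Suppose $n,R\to\infty$ and $\ln\ln R=o(n)$. We prove that the minimax mean square error for $\ln\Lambda$ is $(V^*+o(1))/n$, where $V^*$ is the minimum of an explicit function of one variable. Numerically, $V^*\approx5.85$. An optimal code spends all but $o(n)$ of its bits on the parity of a randomly shifted logarithm of the sample, to a base of about 120.

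The main step is a sharp inequality: no quantizer has a larger long-range average of Fisher information than the best square wave. The result also gives the exact constant for non-adaptive 1-bit location estimation in hyperbolic secant noise. Stable indices $\alpha\ne1$ remain open.

## 1 Introduction

Cauchy random projections [5] turn a vector with $l_1$ norm $\Lambda$ into independent samples

$$y_j\sim S(1,\Lambda),\qquad j=1,\dots,n,$$

with density $\Lambda/(\pi(\Lambda^2+y^2))$. Li [10] proposed to keep only the bits $1\{|y_j|>C\}$. With $C=\Lambda$, the relative variance of the estimate is about $(\pi^2/4)/n$, compared with $2/n$ for unquantized samples.

As [10] points out, this choice needs the quantity being estimated. The code has to be fixed before the data arrive, and norms can vary over many orders of magnitude. We ask what one bit per sample achieves in that situation, and which bit should be stored.

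### 1.1 Non-Adaptive 1-Bit Codes

A *non-adaptive 1-bit code* consists of measurable maps $Q_1,\dots,Q_n:\mathbb R\to\{-1,1\}$. They may be random, with any joint distribution, but they are independent of the samples. The estimator sees the maps and the bits $Q_j(y_j)$.

Put $\theta=\ln\Lambda$ and $L=\ln R$. The minimax risk is

$$\mathcal R(n,R)=\inf_{Q_1,\dots,Q_n,\ \hat\theta}\ \ \sup_{0\le\theta\le L}E(\hat\theta-\theta)^2 .$$

Errors in $\theta$ are, to first order, relative errors in $\Lambda$. Thus $n\mathcal R$ corresponds to the variance coefficient of [10]. Our main result, Theorem 3, identifies its limit.

The variable $\ln|y_j|-\theta$ has density $\operatorname{sech}(t)/\pi$, and the sign of $y_j$ is an independent fair coin. The problem is therefore also one of location estimation in smooth, symmetric, log-concave noise.

### 1.2 Related Work

Kipnis and Duchi [7] studied 1-bit location estimation in symmetric log-concave noise. Under regularity conditions, they showed that adaptive codes reach the efficiency of the sample median, while non-adaptive codes cannot do so uniformly in the parameter. Kumar and Vatedka [8] consider an unknown noise variance.

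Optimal rates over a wide parameter range are known up to constant factors. See Cai and Wei [2] for Gaussian noise, and Lau and Scarlett [9] and Miao [12] for moment classes. Jiang, Gao and Cai [6] obtain exact constants for a different task, the unbiased reconstruction of a single sample from one bit. We are not aware of an earlier exact wide-range constant over unrestricted non-adaptive quantizers for a smooth noise density.

Our code is built from known parts. Dithered periodic binary quantizers appear in Boufounos [1], and the division into localization and refinement bits appears in [2]. The contribution is the matching lower bound.

## 2 The Information in One Bit

Describe a possibly randomized quantizer by $f(s)=E[Q(y)\mid \ln|y|=s]\in[-1,1]$. The mean of the bit and its Fisher information about $\theta$ are

$$u(\theta)=\frac1\pi\int f(s)\operatorname{sech}(\theta-s)\,ds,\qquad I_f(\theta)=\frac{u'(\theta)^2}{1-u(\theta)^2}.$$

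For a constant bit we set $I_f=0$. Otherwise $|u|<1$, and we define $h$ and $\rho$ by

$$\tanh h=\sin\frac{\pi u}{2},\qquad \rho(h)=\frac{\cos^2(\pi u/2)}{1-u^2}.$$

The product formula for the cosine shows that $\rho$ is smooth, even, Lipschitz and decreasing in $|h|$, with $0<\rho(h)\le\operatorname{sech}h$. Let $K(t)=\frac12\operatorname{sech}^2t$.

**Lemma 1.** *For a nonconstant bit, $h=K*Y$ for some 1-Lipschitz function $Y$, and*

$$I_f=\frac4{\pi^2}\,\rho(h)\,h'^2. \tag{1}$$

**Proof:** Formula (1) is the chain rule. On the strip $|\operatorname{Im}\theta|<\pi/2$, the real part of $\operatorname{sech}(\theta-s)/\pi$ is a probability density in $s$. So $u$ extends holomorphically to this strip with $|\operatorname{Re}u|<1$, and $h$ extends with $|\operatorname{Im}h|<\pi/2$.

The bounded harmonic function $\operatorname{Im}h$ vanishes on the real axis. On the upper half of the strip it is therefore the Poisson integral of boundary values $\frac\pi2g$ on the top edge, with $|g|\le1$. Taking the normal derivative on the real axis gives $h'=K*g$. Let $Y$ be the appropriate primitive of $g$. $\square$

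Lemma 1 gives $I_f\le4/\pi^2$, so the tuned threshold of [10] is the most informative bit at its own scale. However, $h$ is monotone for a threshold, and so

$$\int_{\mathbb R}I_f\le\frac4{\pi^2}\int_{\mathbb R}\rho\le\frac4\pi. \tag{2}$$

The average information of a threshold over $[0,L]$ is therefore $O(1/L)$.

## 3 Periodic 1-Bit Coding and Estimation

Fix $\ell>0$ and put $\omega=\pi/\ell$. Let $U_j$ be independent and uniform on $[0,2\ell)$, and store

$$B_j=\operatorname{sgn}\sin\big(\omega(\ln|y_j|-U_j)\big). \tag{3}$$

This bit is the parity of $\lfloor(\ln|y_j|-U_j)/\ell\rfloor$. Given $U_j$, its mean is $u_\ell(\theta-U_j)$, where

$$u_\ell(t)=\frac4\pi\sum_{k=1,3,5,\dots}\frac{\sin(k\omega t)}{k\cosh(k\pi\omega/2)} .$$

At every $\theta$, the pair $(U_j,B_j)$ has Fisher information

$$J(\ell)=\frac1\ell\int_0^\ell\frac{u_\ell'(t)^2}{1-u_\ell(t)^2}\,dt .$$

The function $J$ is continuous and tends to zero at $0$ and at $\infty$ (see Appendix B.1). Define

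$$J^*=\max_{\ell>0}J(\ell),\qquad V^*=1/J^*. \tag{4}$$

Numerical evaluation gives $V^*\approx5.85$ at $\ell\approx4.79$, that is, $e^\ell\approx120$. No proof below relies on these decimal values.

The bits (3) determine $\theta$ modulo $2\ell$. A vanishing fraction of the samples suffices to find the correct period.

**Theorem 1.** *Fix $\ell>0$. Let $n,R\to\infty$ with $\ln\ln R=o(n)$. There is a non-adaptive 1-bit code, using (3) for all but $o(n)$ samples, and an estimator with*

$$\sup_{0\le\theta\le L}E(\hat\theta-\theta)^2\le\frac{1+o(1)}{nJ(\ell)}.$$

**Proof:** See Appendix A. $\square$

## 4 Optimality of Periodic Coding

A general quantizer can have cells of unequal lengths, or oscillate at many frequencies at once. The next theorem shows that this freedom does not increase the average information.

**Theorem 2.** *There is an absolute constant $C$ such that, for every measurable $f:\mathbb R\to[-1,1]$ and every bounded interval $A$,*

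$$\int_A I_f(\theta)\,d\theta\le J^*|A|+C .$$

**Proof:** See Appendices B and C. $\square$

The proof maximizes information minus a multiple of length over periodic functions $h$ with a bounded number of oscillations. It has three steps.

1. At a maximizer, every complex critical point of $h$ is real.
2. Every local maximum of $h$ is positive and every local minimum is negative.
3. As a function of the amplitudes of these extrema, the objective has nonnegative mixed partial derivatives. This reduces the problem to equal amplitudes, which give a square wave.

The variations we use move one critical value at a time. They are classical in conformal mapping, and their mixed derivatives resemble the relations for commuting Loewner flows in Gibbons and Tsarev [3]. The last step is the rearrangement argument of Lorentz [11].

**Theorem 3.** *For all $n\ge1$ and $R>1$,*

$$\mathcal R(n,R)\ge\frac1{n(J^*+2C/L)+4\pi^2/L^2}.$$

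*If $n,R\to\infty$ and $\ln\ln R=o(n)$, then $n\,\mathcal R(n,R)\to V^*$.*

**Proof:** Use the prior density $w(\theta)=\frac2L\sin^2(\pi\theta/L)$ on $[0,L]$, and condition on the quantizers. The bits are then independent, with smooth likelihoods. The van Trees inequality [4] bounds the Bayes mean square error from below by

$$\Big(\sum_j\int wI_{f_j}+\int w'^2/w\Big)^{-1}.$$

Here $\int w'^2/w=4\pi^2/L^2$. The sets $\{w>t\}$ are intervals, so Theorem 2 gives

$$\int wI_{f_j}=\int_0^{2/L}\int_{\{w>t\}}I_{f_j}\,d\theta\,dt\le J^*+2C/L .$$

This proves the lower bound. Theorem 1, with a maximizer in (4), gives the limit. $\square$

| Setting | Variance coefficient |
|---|---|
| Unquantized samples | $2$ |
| One bit, threshold placed at $\Lambda$ [10] | $\pi^2/4\approx2.47$ |
| One bit, wide range, best non-adaptive code | $V^*\approx5.85$ |
| One bit, wide range, non-adaptive thresholds on $\lvert y_j\rvert$ | $\Omega(\ln R)$ |

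The last line follows by using (2) in the same proof.

## 5 Extension and Future Work

The code (3) makes sense for every $0<\alpha\le2$. Our lower bound is specific to $\alpha=1$, because Lemma 1 uses the fact that the hyperbolic secant is the Poisson kernel of a strip. We do not know whether a periodic quantizer is optimal for other stable indices or for Gaussian location. The multi-bit schemes of [10] raise the same question for more than two symbols.

## 6 Conclusion

For Cauchy random projections, the best non-adaptive 1-bit code over a wide range of scales has variance coefficient $V^*$, given by (4). Not knowing the scale costs a factor of about 2.37 relative to a perfectly placed threshold. A randomly shifted square wave in $\ln|y|$ attains this limit.

## Appendix A. Proof of Theorem 1

Let $n_0=\lceil\sqrt{n\ln(nL)}\rceil$ and $n_1=n-n_0$. Then $n_0=o(n)$ and $n_0/\ln(nL)\to\infty$.

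**Localization.** Divide the line into cells of length $a=\ell/4$. For each $j\le n_0$, give the cells independent fair signs $s_{jk}$, and let $B_j$ be the sign of the cell containing $\ln|y_j|$. Then $E[B_js_{jk}]$ is the probability of cell $k$.

Let $Z$ have density $\operatorname{sech}(t)/\pi$. The cell containing $\theta$ has probability at least $\Pr(0<Z<a)$. A cell at distance at least $a$ from $\theta$ has probability at most $\Pr(a<Z<2a)$, which is strictly smaller.

Among the cells meeting $[0,L]$, choose one maximizing $\sum_{j\le n_0}B_js_{jk}$, and call its midpoint $\theta_0$. By Hoeffding's inequality, $|\theta_0-\theta|\le\ell/2$ except with probability $O(L)e^{-cn_0}$, where $c=c(\ell)>0$.

**Refinement.** Use (3) for the other $n_1$ samples. All sums below run over these samples. The mean of $iB_je^{i\omega U_j}$ is a fixed positive multiple of $e^{i\omega\theta}$. Hence

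$$\tilde\theta=\omega^{-1}\arg\Big(i\sum_jB_je^{i\omega U_j}\Big)$$

estimates $\theta$ modulo $2\ell$. For the representative nearest to $\theta$, Hoeffding's inequality gives $\Pr(|\tilde\theta-\theta|>t)\le4e^{-c'n_1t^2}$. Put

$$S_j(t)=\frac{B_ju_\ell'(t-U_j)}{1+B_ju_\ell(t-U_j)},\qquad \hat\theta=\tilde\theta+\frac{\sum_jS_j(\tilde\theta)}{n_1J(\ell)} .$$

Since $\sup|u_\ell|<1$, the scores $S_j$ and their first two derivatives are bounded. Also $ES_j(\theta)=0$ and $ES_j(\theta)^2=-ES_j'(\theta)=J(\ell)$. Taylor's formula gives

$$\hat\theta-\theta=\frac{\sum_jS_j(\theta)}{n_1J(\ell)}+(\tilde\theta-\theta)\Big(1+\frac{\sum_jS_j'(\theta)}{n_1J(\ell)}\Big)+O\big((\tilde\theta-\theta)^2\big).$$

The first term has variance $1/(n_1J(\ell))$. The other two have $L^2$ norm $O(1/n)$, uniformly in $\theta$.

The actual estimator uses the representative of $\tilde\theta$ nearest to $\theta_0$ and clips $\hat\theta$ to $[0,L]$. The two representatives differ with probability $O(L)e^{-cn_0}+e^{-\Omega(n)}$. This event adds at most $L^2$ times its probability to the risk, which is $o(1/n)$. $\square$

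## Appendix B. Proof of Theorem 2

Write $e=\rho(h)h'^2$ and $\gamma=\pi^2J^*/4$. For $h$ with period $P$, put

$$F=\int_0^Pe\,d\theta-\gamma P .$$

We show that $F\le0$ for a dense class of periodic functions, and then remove periodicity.

### B.1 Profiles

A *profile of size $m$* is a function $h=K*Y$ together with a period $P$, where $Y$ is continuous, $P$-periodic and piecewise linear, with slopes $\pm1$ and $2m$ corners per period.

Number the corners $b_k$ in increasing order so that $Y=\sigma_k\theta+\beta_k$ on $[b_k,b_{k+1}]$, with $\sigma_k=(-1)^k$. Then

$$\beta_{k-1}-\beta_k=2\sigma_kb_k,\qquad \beta_{k+2m}=\beta_k-\sigma_kP. \tag{5}$$

Thus $(\beta_0,\dots,\beta_{2m-1},P)$ ranges over an open set, and each $b_k$ is linear in these coordinates. We call them the *linear coordinates*. We have

$$h'(\theta)=\lim_{N\to\infty}\sum_{k=-N}^N\sigma_k\tanh(\theta-b_k).$$

So $h'$ is elliptic with periods $P$ and $i\pi$. Its poles are the points $\tilde b_k=b_k+i\pi/2$. They are simple, with residues $\sigma_k$. Consequently $h'$ has $2m$ zeros modulo its periods.

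None of these zeros has imaginary part $\pi/2$. Indeed, for $b_r<s<b_{r+1}$, the number $\sigma_rh'(s+i\pi/2)-1$ is the sum of two alternating series with positive first terms and decreasing magnitudes $\coth|s-b_k|-1$.

**Square waves.** The function $h$ belonging to $u_\ell$ is the profile of size 1 whose $Y$ is a triangle wave with mean zero and period $2\ell$.

To see this, consider the rectangle $(0,\ell)\times(-\pi/2,\pi/2)$. The harmonic function $\operatorname{Re}u_\ell$ is 0 on its vertical sides and 1 on its horizontal sides. In particular $u_\ell>0$ on $(0,\ell)$. By Hopf's lemma, $\operatorname{Im}u_\ell$ is strictly monotone along the top side, and by symmetry it vanishes at the midpoint. The function $g$ of Lemma 1 is the sign of $\operatorname{Im}u_\ell$ on the top edge, so it is a square wave. Finally, $h$ has mean zero.

This profile has two monotone arcs per period, so $\ell J(\ell)\le4/\pi$ as in (2). Hence $J(\ell)\to0$ as $\ell\to\infty$. The series for $u_\ell$ gives $J(\ell)\to0$ as $\ell\to0$.

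### B.2 Two Estimates

**Lemma 2.** $\gamma>0.39$.

**Proof:** Take $\pi\omega/2=\ln3$. The first sine coefficient of $u_\ell$ is then $A=12/(5\pi)$. The function $u_\ell$ has the sign of $\sin\omega t$, and $|\arcsin u|\ge|u|+|u|^3/6$. By Jensen's inequality with weight $|\sin\omega t|$, the first sine coefficient of $\arcsin u_\ell$ is at least

$$A(1+\pi^2A^2/96)=1.06A.$$

Since $J(\ell)$ is the mean square of $(\arcsin u_\ell)'$, Bessel's inequality gives $\gamma\ge\frac12(1.06A\ln3)^2>0.39$. $\square$

For a real zero $c$ of $h'$, define

$$T(c)=\int_{\mathbb R}\frac{e(\theta)}{\sinh^2(\theta-c)}\,d\theta .$$

The next lemma rests on a Schwarz lemma with prescribed critical points, in the spirit of Nehari [13].

**Lemma 3.** *Let $h$ be a profile. Let $c,c'$ be real zeros of $h'$, where $c=c'$ is allowed for a multiple zero. Put $x=\coth(\theta-c)$ and $z=\coth(\theta-c')$. Then*

$$T(c)\le\tfrac23+\tfrac43\tanh^2(c-c'), \tag{6}$$

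$$\int_{\mathbb R}e\,(x^2+z^2-4xz+2)\,d\theta+4\gamma>0. \tag{7}$$

**Proof:** We first show that if $v=K*g$ with $|g|\le1$ and $v(c)=0$, then $v(\theta)\coth(\theta-c)$ has the same form.

Put $t_a(s)=\tanh(s-a)$, so that $v(\theta)=\frac12\int g\,dt_\theta$. The identity $1-t_ct_\theta=\coth(\theta-c)(t_c-t_\theta)$ and integration by parts give

$$v(\theta)\coth(\theta-c)=\tfrac12\int g\,d(t_ct_\theta)=\tfrac12\int(gt_c+\Gamma)\,dt_\theta,\qquad\Gamma(s)=\int_s^\infty g\,dt_c .$$

Since $\int g\,dt_c=0$, we have $|\Gamma|\le1-|t_c|$. Hence $|gt_c+\Gamma|\le1$, as claimed. Applying this twice to $h'$ gives $e\le x^{-2}z^{-2}$.

For (6), let $p=\tanh(c'-c)$ and substitute $w=1/x$:

$$T(c)\le\int_{-1}^1\Big(\frac{w-p}{1-pw}\Big)^2dw=2-(1-p^2)\int_{-1}^1\frac{1-w^2}{(1-pw)^2}\,dw\le2-\tfrac43(1-p^2).$$

The last step uses that the even part of $(1-pw)^{-2}$ is at least 1.

For (7), the integrand is nonnegative between $c$ and $c'$. On either outer half-line, let $p\le q$ be the two numbers $1/|x|$ and $1/|z|$. Then $|d\theta|=dp/(1-p^2)$, and the negative part of the integrand is at most

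$$(4pq-p^2-q^2-2p^2q^2)_+.$$

- If $p^2\ge\frac12$, this is largest at $q=p$, where it equals $2p^2(1-p^2)$.
- If $p^2\le\frac12$, it is at most $p^2(3-2p^2)/(1+2p^2)\le p^2(3-2p^2)(1-p^2)$.

Each half-line therefore contributes a negative part of at most

$$\frac23+\int_0^{1/\sqrt2}p^2(1-2p^2)\,dp<0.72<2\gamma.\qquad\square$$

### B.3 Variations

For a zero $\zeta$ of $h'$, put

$$W_\zeta(\theta)=\lim_{N\to\infty}\sum_{r=-N}^N\coth(\theta-\zeta-rP),\qquad\text{so that }W_\zeta(\theta+P)=W_\zeta(\theta)+2 .$$

Dots denote directional derivatives in the linear coordinates, extended complex-linearly.

**Lemma 4.** *For each zero $\zeta$ there is a direction with*

$$\dot h=-h'W_\zeta,\qquad \dot b_k=W_\zeta(\tilde b_k),\qquad \dot P=2 .$$

*If $\zeta_1,\zeta_2$ are distinct modulo the periods, the mixed second derivative of $h$ in their two directions is $(h'W_{\zeta_1}W_{\zeta_2})'$.*

**Proof:** Prescribe $\dot b_k$ as stated. The first relation in (5) determines all $\dot\beta_k$ up to a common constant. The resulting $\dot h$ has simple poles at $\tilde b_k$ with residues $-\sigma_k\dot b_k$. Hence $\dot h+h'W_\zeta$ is entire, $i\pi$-periodic and of polynomial growth, so it is constant. Choose the common constant to make it zero.

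The number $\dot\beta_{k+2m}-\dot\beta_k+2\sigma_k$ does not depend on $k$. It equals $\dot h(\theta+P)-\dot h(\theta)+2h'(\theta)$, which is zero. So the second relation in (5) holds with $\dot P=2$.

Since the $b_k$ are linear in the coordinates, the mixed second derivative of $h$ is

$$\sum_k\sigma_kW_{\zeta_1}(\tilde b_k)W_{\zeta_2}(\tilde b_k)\operatorname{sech}^2(\theta-b_k).$$

The function $(h'W_{\zeta_1}W_{\zeta_2})'$ has the same principal parts, so the difference is again constant. Both functions integrate to zero over a vertical period, so the constant is zero. $\square$

For a real zero $c$, the direction $W=W_c$ gives

$$\dot e=-e'W-2eW'=-(eW)'-eW'.$$

On integrating over a period, the term $-(eW)'$ cancels the contribution of $\dot P=2$ to the integral. Therefore

$$\dot F=T(c)-2\gamma. \tag{8}$$

We also need the variation of $T$. Let $c$ be a simple real zero, and let $c'\ne c$ be another real zero. With $x,z$ as in Lemma 3, define

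$$S(c,c')=\int_{\mathbb R}\big[-e'\,(z-z(c))-2ez'\big](x^2-1)\,d\theta .$$

Put $d=c'-c$. We have

$$\sinh^2d\,(x^2-1)(z^2-1)=(x-z)^2,\qquad \sinh^2d\,(z-z(c))(x^2-1)=z-x.$$

Integration by parts then gives

$$\sinh^2d\;S(c,c')=\int e\,(3x^2-4xz+z^2)\,d\theta=2\int e\,(x-z)^2d\theta+T(c)-T(c'). \tag{9}$$

In any direction, $\dot T(c)=\int(\dot e+\dot c\,e')(x^2-1)\,d\theta$. Differentiation under the integral is justified by the double zero of $e$ at $c$ and the exponential decay of $x^2-1$.

If $c'\not\equiv c\pmod P$, then in the direction $W_{c'}$ we have $\dot c=W_{c'}(c)$, and

$$\dot T(c)=\sum_rS(c,c'+rP),\qquad \big(\ln|h''(c)|\big)^{\displaystyle\cdot}=\sum_r\frac{2}{\sinh^2(c'+rP-c)}. \tag{10}$$

In the direction $W_c$ we have $\dot c=\kappa$, where $\kappa=h'''(c)/(2h''(c))$. Hence

$$\dot T(c)=S_0+\sum_{r\ne0}S(c,c+rP), \tag{11}$$

where, using $x$ as the variable of integration,

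$$S_0=\int_{|x|>1}(x^2-1)\Big((x-\kappa)\frac{de}{dx}+2e\Big)dx.$$

Let $M=\rho(h(c))h''(c)^2$. As $|x|\to\infty$, we have $e=M(x-\kappa)^{-2}(1+O(x^{-2}))$. Another integration by parts gives

$$S_0=\lim_{X\to\infty}\Big[2MX-\int_{1<|x|<X}e\,(x^2-2\kappa x+1)\,dx\Big]. \tag{12}$$

### B.4 All Critical Points of a Maximizer Are Real

Suppose that a profile of size $m_0$ has $F>0$. A profile of size at most $m_0$ has at most $2m_0$ monotone arcs per period, and $|h'|\le1$. So

$$\int_0^Pe\le\min\Big\{2m_0\int_{\mathbb R}\rho,\ \ P\max_\theta\rho(h(\theta))\Big\}.$$

Along a maximizing sequence, $P$ therefore stays away from $0$ and $\infty$, and $h$ stays bounded. Corners that merge in the limit only reduce the size. Thus $F$ attains a positive maximum over profiles of size at most $m_0$. Fix a maximizer $h$, of size $m$. It is an interior local maximum in its linear coordinates.

Suppose $h'$ has a zero $\zeta$ with $0<\operatorname{Im}\zeta<\pi/2$. For small complex $\eta$, let $h_\eta$ be the real affine family with direction $\eta W_\zeta+\bar\eta W_{\bar\zeta}$. Put

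$$\psi_\eta(s)=s+\eta W_\zeta(s)+\bar\eta W_{\bar\zeta}(s),\qquad H_\eta=h_\eta\circ\psi_\eta .$$

Then $H_\eta$ has the fixed period $P$. By Lemma 4 and the chain rule, $\partial_\eta H_\eta$, $\partial_{\bar\eta}H_\eta$ and $\partial_\eta\partial_{\bar\eta}H_\eta$ all vanish at $\eta=0$. Changing variables gives

$$F(h_\eta)=\int_0^P\frac{\rho(H_\eta)H_\eta'^2}{\psi_\eta'}\,ds-\gamma(P+2\eta+2\bar\eta).$$

At $\eta=0$ we obtain $\partial_\eta\partial_{\bar\eta}F=2\int_0^Pe\,|W_\zeta'|^2>0$. This is impossible at a maximum. So all zeros of $h'$ are real modulo $i\pi$.

By (8), every real zero satisfies

$$T(c)=2\gamma>0.78 . \tag{13}$$

By (6), the zeros are therefore simple, and any two satisfy $\tanh^2(c-c')>0.085$. In particular,

$$\coth|c-c'|<7/2. \tag{14}$$

List the real zeros as $\cdots<c_0<c_1<\cdots$. Define the *amplitude* $a_i$ to be $h(c_i)$ at a local maximum and $-h(c_i)$ at a local minimum.

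### B.5 All Amplitudes of a Maximizer Are Positive

Suppose the amplitude at $c=c_0$ is at most 0. We will show that $S_0\ge0$. By (9), (11) and (13), this gives $\dot T(c)>0$. By (8), $F$ then has a positive second derivative along the flow of the direction $W_c$, which contradicts maximality.

Put $x=\coth(\theta-c)$, $x_\pm=\coth|c_{\pm1}-c|$ and $\delta_\pm=x_\pm-1$. The two arcs adjacent to $c$ correspond to the *near set* $\{x>x_+\}\cup\{x<-x_-\}$. The rest of $\{|x|>1\}$ is the *far set*.

Let $G(x)=h''(c)/h'(\theta)$. On the near set $|h|\ge|h(c)|$, because the amplitude is at most 0. Hence

$$e\le M/G^2\quad\text{on the near set.} \tag{15}$$

**A lower bound for $|G|$.** Put $\tau_k=\tanh(b_k-c)$ and, for $k\neq0$, $\xi_k=\coth(c_k-c)$. Abel's relation between the zeros and poles of an elliptic function gives $\Delta=\sum_{k=0}^{2m-1}(c_k-b_k)\in P\mathbb Z$. Shift the numbering of the $b_k$ so that $\Delta=0$. Then

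$$G(x)=(x-\tau_0)\prod_{k\ne0}\frac{x-\tau_k}{x-\xi_k},\qquad \kappa=\tau_0+\sum_{k\ne0}(\tau_k-\xi_k). \tag{16}$$

Indeed, the product converges exponentially fast, and it is multiplied by $\exp(2\Delta)=1$ when $\theta$ increases by $P$. It is therefore elliptic. It has the same zeros and poles as $G$, and the same leading term at $\theta=c$. The formula for $\kappa$ follows from $G=x-\kappa+O(1/x)$.

We use the following inequality. If $\alpha_0,\dots,\alpha_N\in[A,B]\subset(0,\infty)$, and $s_1,\dots,s_N>0$ lie outside $(A,B)$, then

$$\frac{\prod\alpha_k}{\prod s_k}\ge\sum\alpha_k-\sum s_k. \tag{17}$$

To prove it, call the right side $s_0$ and assume $s_0>0$. By Karamata's inequality, it suffices that $(s_0,\dots,s_N)$ majorizes $(\alpha_0,\dots,\alpha_N)$. The sums agree, so for each $t$ it is enough to check one of the equivalent inequalities

$$\sum(\alpha_k-t)_+\le\sum(s_k-t)_+,\qquad \sum(t-\alpha_k)_+\le\sum(t-s_k)_+ .$$

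One of them is trivial if $t\notin[A,B]$. Otherwise, suppose $r$ of $s_1,\dots,s_N$ are at least $B$, so that the other $N-r$ are at most $A$. If at most $r$ of the $\alpha_k$ exceed $t$, the first inequality holds. If more do, at most $N-r$ of them are below $t$, and the second holds. This proves (17).

Put $p_\pm=(x\mp x_\pm)/(x\mp1)$. Call $(p,\bar\kappa)$ *admissible* if it is one of

$$(p_+p_-,\ \kappa+\delta_+-\delta_-),\qquad(p_+,\ \kappa+\delta_+),\qquad(p_-,\ \kappa-\delta_-).$$

Multiplying (16) by $p_\pm$ replaces $\xi_{\pm1}$ by $\pm1$. Fix $x$ in the near set. The numbers $1-\tau_k/x$ lie in $[1-1/|x|,\,1+1/|x|]$. The numbers $1-\xi_k/x$ are positive and lie outside the interior of this interval, also after the replacement. Apply (17) to the partial products and pass to the limit. For every admissible pair,

$$\frac{pG}{x}\ge1-\frac{\bar\kappa}{x}\quad\text{on the near set.} \tag{18}$$

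**Removing the far set.** Put

$$r_\pm(x)=1-\frac{x_\pm^2-1}{(x\mp x_\pm)^2}.$$

By a change of variables and (13), $\int_{|x|>1}e\,r_\pm\,dx=T(c)-T(c_{\pm1})=0$. We may therefore add multiples of $r_\pm$ to the quadratic in (12). By (14), the following lemma applies.

**Lemma 5.** *Let $1<x_\pm\le7/2$ and $\kappa\in\mathbb R$. There are a function $B\in x^2-2\kappa x+1+\operatorname{span}(r_+,r_-)$ and an admissible pair $(p,\bar\kappa)$ such that $B\le0$ on the interior of the far set and*

$$Bp^2\le(x-\bar\kappa)^2+D\quad\text{on the near set},\qquad D=(x_+-\bar\kappa)(x_-+\bar\kappa).$$

**Proof:** See Appendix C. $\square$

Suppose first that $-x_-<\bar\kappa<x_+$. Then $D>0$, and (15) and (18) give $eB\le M\big(1+D/(x-\bar\kappa)^2\big)$ on the near set. Hence

$$S_0\ge M\Big(x_++x_--\frac D{x_+-\bar\kappa}-\frac D{x_-+\bar\kappa}\Big)=0 .$$

Otherwise $D\le0$. At points of the near set with $1-\bar\kappa/x>0$, the same bounds give $eB\le M$. Every other point of the near set lies between $\bar\kappa$ and the nearer of $x_+$ and $-x_-$. There $(x-\bar\kappa)^2\le|D|$, so $B\le0$. Thus $S_0\ge M(x_++x_-)>0$.

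In both cases we reach the contradiction. So all amplitudes are positive.

### B.6 Reduction to Equal Amplitudes

Consider the profiles of size $m$ whose derivative has $2m$ simple real zeros per period, translated so that $c_0=0$ is a local maximum. They form a manifold of dimension $2m$. In the direction $W_{c_i}$, the amplitude $a_i$ increases at rate $|h''(c_i)|$ and the other amplitudes in a period are stationary. So the amplitudes are local coordinates.

The amplitude map is proper over $(0,\infty)^{2m}$. To see this, suppose the amplitudes converge inside this set. Then $h$ and $Y$ are bounded, so $P$ is bounded. Also $c_{i+1}-c_i\ge a_i+a_{i+1}$. A subsequential limit is thus a profile of size at most $m$ with $2m$ distinct critical points per period. By the count of zeros in B.1, its size is exactly $m$ and these zeros are simple.

A proper local diffeomorphism is a covering, and the orthant is simply connected. There is therefore a smooth family of profiles indexed by all $a\in(0,\infty)^{2m}$ that passes through our maximizer. Regard $F$ as a function of $a$, and put $\lambda_i=1/|h''(c_i)|$. By (8),

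$$\partial_iF=\lambda_i\big(T(c_i)-2\gamma\big).$$

For $k\ne i$, let $x=\coth(\theta-c_i)$ and $z_r=\coth(\theta-c_k-rP)$. Formulas (9) and (10), followed by (7), give

$$\partial_k\partial_iF=\lambda_i\lambda_k\sum_r\frac{\int e\,(x^2+z_r^2-4xz_r+2)\,d\theta+4\gamma}{\sinh^2(c_k+rP-c_i)}>0. \tag{19}$$

Now suppose all amplitudes equal $t$. The function $\exp(2h)$ is elliptic, with alternating double zeros and double poles at the $\tilde b_k$. So $\cosh2t-\cosh2h$ has double poles at all $\tilde b_k$ and double zeros at all $c_i$. By counting, it has no other zeros. It is therefore a constant multiple of $h'^2$.

It follows that $h''$ is a negative multiple of $\sinh2h$. Hence $h(\theta+\ell)=-h(\theta)$ with $\ell=P/(2m)$. Convolution with $K$ is injective, so $Y(\theta+\ell)=-Y(\theta)$. Thus $Y$ has one corner in each half-open interval of length $\ell$, and it is a triangle wave of mean zero. By B.1 and (4),

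$$\phi(t):=\frac{F(t,\dots,t)}{2m}=\frac{\pi^2\ell}4\big(J(\ell)-J^*\big)\le0 .$$

By the symmetry of this profile, $\partial_iF(t,\dots,t)=\phi'(t)$ for every $i$.

Let $a$ be the amplitude vector of the maximizer, and let $\bar a=\max_ia_i$. Write $a\vee t$ for the vector with entries $\max(a_i,t)$. If $a_i<t$, then (19) gives $\partial_iF(a\vee t)\ge\phi'(t)$. Therefore

$$F(a)=2m\,\phi(\bar a)-\sum_i\int_{a_i}^{\bar a}\partial_iF(a\vee t)\,dt\le\sum_i\phi(a_i)\le0 .$$

This contradicts $F(a)>0$. Hence $F\le0$ for every profile.

### B.7 Arbitrary Quantizers

Every periodic 1-Lipschitz $Y$ is a uniform limit of piecewise linear functions with slopes $\pm1$ and the same period. Both $K*Y$ and $K'*Y$ converge uniformly along such a sequence. So $F\le0$ for every periodic 1-Lipschitz $Y$.

Now let $f$ be arbitrary, take $Y$ from Lemma 1, and translate the interval to $[0,b]$. Extend $Y|_{[0,b]}$ by reflection to an even function $\tilde Y$ of period $2b$, and put $\tilde h=K*\tilde Y$. By evenness,

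$$\int_0^b\rho(\tilde h)\tilde h'^2\le\gamma b.$$

We have $|Y(s)-\tilde Y(s)|\le2\operatorname{dist}(s,[0,b])$, and $K$ and $K'$ decay like $\exp(-2|t|)$. So on $[0,b]$,

$$|h-\tilde h|+|h'-\tilde h'|=O\big(\exp(-2\theta)+\exp(-2(b-\theta))\big),$$

with an absolute constant. The function $\rho$ is bounded and Lipschitz, and $|h'|,|\tilde h'|\le1$. Hence $\int_0^be\le\gamma b+O(1)$. Theorem 2 follows from (1). $\square$

## Appendix C. Proof of Lemma 5

Put $q=x^2-2\kappa x+1$ and $D_\pm=x_\pm^2-1$. Recall that $0<\delta_\pm\le5/2$. Define

$$\mu_+=\frac{x_--\kappa}{x_++x_-},\qquad\mu_-=\frac{x_++\kappa}{x_++x_-}.$$

Then $\mu_++\mu_-=1$ and $\kappa=\mu_-x_--\mu_+x_+$.

### C.1 Both Weights Are at Least $1/10$

Take $B=q+\mu_+D_+r_++\mu_-D_-r_-$ and $p=p_+p_-$. Since

$$q+\mu_+D_++\mu_-D_-=\mu_+(x+x_+)^2+\mu_-(x-x_-)^2,$$

we obtain

$$B=(x^2-1)\left[\mu_+\frac{x^2-1-2D_+}{(x-x_+)^2}+\mu_-\frac{x^2-1-2D_-}{(x+x_-)^2}\right]. \tag{20}$$

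Also $\mu_+(x+x_-)^2+\mu_-(x-x_+)^2=(x-\bar\kappa)^2+D$. Hence

$$Bp^2=(x-\bar\kappa)^2+D-\frac{2\mu_+D_+(x+x_-)^2+2\mu_-D_-(x-x_+)^2}{x^2-1}. \tag{21}$$

This gives the bound on the near set.

On the right part of the far set, write $x=1+t\delta_+$ with $0<t<1$. The bracket in (20) is at most

$$-\frac{\mu_+(2+\delta_+)}{\delta_+(1-t)^2}+\frac{\mu_-t\delta_+}2\le-\frac{0.18}{(1-t)^2}+\frac98\,t .$$

This is negative because $t(1-t)^2\le4/27$. The left part is symmetric.

### C.2 One Weight Is Less Than $1/10$

By reflection, assume $\mu_-<1/10$. Write $\delta=\delta_+$, $\nu=1-\kappa$ and $\epsilon=\delta_-/(2+\delta_-)\le5/9$. Then

$$\nu=2+\delta-\mu_-(2+\delta+\delta_-)>0.9(2+\delta)-0.25\ge\tfrac34(2+\delta). \tag{22}$$

Take $p=p_+$ and $B=B_0+B_1$, where

$$B_0=q+\nu\delta r_+,\qquad B_1=\epsilon\delta r_++\delta_-r_- .$$

**The far set.** We use two bounds, together with their mirror images for $r_-$:

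$$\delta r_+(x)\le-2x-(x-1)^2\quad(1<x<x_+),\qquad \delta r_+(-X)\le\frac{2X\delta}{2+\delta}\quad(X>1).$$

For the first, put $v=x-1=t\delta$. Then

$$-\delta r_+=\frac{2x-vt}{(1-t)^2}\ge(2x-vt)(1+2t)\ge2x+t(4+v)\ge2x+v^2,$$

since $v(\delta-1)\le4$. The second follows from

$$r_+(-X)=\frac{X^2+2x_+X+1}{(X+x_+)^2}\le\frac{2X}{X+x_+}.$$

On the right part of the far set, $q=(x-1)^2+2\nu x$ and $\nu\ge1$, so $B_0\le0$. Also $B_1\le-2x\epsilon+2x\epsilon=0$.

On the left part, put $x=-X$. By (22),

$$B_0\le(X+1)^2-\frac{4\nu X}{2+\delta}\le(X-1)^2+X,\qquad B_1\le2X\Big(\frac59\Big)^2-2X-(X-1)^2 .$$

The sum is negative.

**The near set.** Identity (21), with $x_-$ replaced by 1, reads

$$B_0p^2=(x-\bar\kappa)^2+\nu(1+\bar\kappa)-2\nu\delta\,\frac{x+1}{x-1}.$$

Since $D=\nu(1+\bar\kappa)+\nu\delta_-$, it remains to show that

$$B_1p^2\le\nu\delta_-+2\nu\delta\,\frac{x+1}{x-1}. \tag{23}$$

For $x>x_+$, this follows from $0<p<1$, $r_\pm\le1$ and $\nu\ge1$.

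For $x=-X<-x_-$, put $s=(X-1)/(X+1)$, so that $s\ge\epsilon$. By (22), both $p=1+\delta/(X+1)$ and $r_+p^2=1+2\delta X/(X+1)^2$ are at most $\nu$. So the first term of $B_1p^2$ is at most $\nu\delta s$.

The second term is nonpositive unless $r_->0$. In that case $X-x_->\sqrt{D_-}\ge\delta_-$, so $\delta_-\le(X-1)/2$. Then

$$\delta_-r_-p^2\le\delta_-+\frac{\delta_-\delta(p+1)}{X+1}\le\nu\delta_-+\nu\delta s .$$

Adding the two bounds proves (23). $\square$
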